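# Approximating the Cut-Norm on Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a real $n$ by $m$ matrix $A$, and for $\alpha,\beta\le 1$ with $\alpha n,\beta m\ge1$, let $\|A\|_{\alpha,\beta}$ be the largest absolute value of the sum of the entries of a submatrix with at most $\alpha n$ rows and at most $\beta m$ columns. For $\alpha=\beta=1$ this is the cut-norm, which Alon and Naor approximated within a constant factor. We give a randomized polynomial time algorithm that approximates $\|A\|_{\alpha,\beta}$ with a ratio of order
$$\rho(\alpha,\beta)=\min\left\{\sqrt\alpha,\ \sqrt\beta,\ \sqrt{\alpha\beta\ln\frac{e}{\alpha\beta}}\right\}.$$
Assuming the randomized Exponential Time Hypothesis, this is optimal for all fixed $\alpha,\beta$, up to an absolute constant factor. The algorithm rests on a version of Grothendieck's Inequality for small sets, whose constant we show, unconditionally, to be $\Theta(1/\rho)$. As an application, in expected polynomial time one can either certify that a pair of equal-sized vertex sets is $\epsilon$-regular or find a witness with density deviation $\Omega(\epsilon^2\sqrt{\log(1/\epsilon)})$. The cut-norm algorithm gives $\Omega(\epsilon^3)$.

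## 1 Introduction

For a real $n$ by $m$ matrix $A=(a_{ij})$, a set of rows $I$ and a set of columns $J$, write $A(I,J)=\sum_{i\in I,j\in J}a_{ij}$. Given $0<\alpha,\beta\le1$, the *restricted cut-norm* of $A$ is
$$\|A\|_{\alpha,\beta}=\max\{|A(I,J)|:\ |I|\le\alpha n,\ |J|\le\beta m\}.$$
We always assume that $\alpha n\ge1$ and $\beta m\ge 1$.

Alon and Naor [4] used Grothendieck's Inequality to approximate the ordinary cut-norm $\|A\|_{1,1}$ with ratio $0.56$. Their first application was to the regularity condition of Szemerédi [22]. That condition, however, concerns sets of relative size $\epsilon$, which may contribute very little to the cut-norm. This suggests a question: how well can the cut-norm be approximated when the two sets are required to be small? Running the algorithm of [4] and passing to random subsets gives a ratio of order $\alpha\beta$. We know of no earlier treatment of the question for matrices with entries of both signs.

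Here we show that the answer is governed by the function
$$\rho(\alpha,\beta)=\min\left\{\sqrt\alpha,\ \sqrt\beta,\ \sqrt{\alpha\beta\ln\frac{e}{\alpha\beta}}\right\}.$$
There is a randomized algorithm with ratio $\Omega(\rho)$, whose expected running time is polynomial even when $\alpha,\beta$ are part of the input (Theorem 3.4). For fixed $\alpha,\beta$, no polynomial time algorithm improves on this by more than an absolute constant factor, unless the randomized Exponential Time Hypothesis fails (Theorem 2.5). In the balanced case $\alpha=\beta=\gamma$ the ratio is of order $\gamma\sqrt{\ln(e/\gamma)}$, in place of $\gamma^2$.

The algorithm rounds the semidefinite program
$$\text{Maximize}\quad\sum_{ij}a_{ij}\,u_i\cdot v_j\tag{1}$$
$$\text{subject to}\quad\|u_i\|,\|v_j\|\le1,\quad\sum_i\|u_i\|^2\le\alpha n,\quad\sum_j\|v_j\|^2\le\beta m,\quad\sum_{ij}|u_i\cdot v_j|\le\alpha\beta nm.$$
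Let $B$ denote its value. The scalars $u_i=\pm1_I(i)$, $v_j=1_J(j)$ show that $B\ge\|A\|_{\alpha,\beta}$. We prove that
$$B\le\frac{10^4}{\rho(\alpha,\beta)}\,\|A\|_{\alpha,\beta},\tag{2}$$
and that for all $\alpha,\beta$ this is sharp up to the numerical constant (Proposition 4.1). For $\alpha=\beta=1$ it is Grothendieck's Inequality. The last constraint in (1) is essential, since without it the all-ones matrix has a gap of $1/\sqrt{\alpha\beta}$.

The closest earlier result concerns nonnegative weights. Ghoshal and Lee [11] showed that for fixed $\gamma$ the densest subgraph on $\gamma n$ vertices can be approximated with a ratio of order $\gamma\log(1/\gamma)$, and that this is optimal under the Small Set Expansion Hypothesis of [19]. There is also a general framework, due to Bhattiprolu, Lee and Naor [8], for maximizing quadratic and bilinear forms over convex bodies, with guarantees in terms of type and cotype constants.

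One might hope to match the ratio of [11] by choosing the rows and the columns whose vectors have the largest projections on a random direction. The part of the expected value that is linear in the inner products has the right size, but with signed entries the other terms can cancel it. We therefore apply a threshold on one side only, and keep the other side almost linear. This gains only the square root of the logarithm, and the loss is unavoidable. The reason is Beckner's inequality [6], which is equivalent to the sharp Hausdorff–Young inequality. It implies that a noise operator with an *imaginary* parameter of modulus $1/\sqrt{\log(1/\gamma)}$ puts weight $O(\gamma^2)$ between any two sets of measure $\gamma$. A real parameter has to be of order $1/\log(1/\gamma)$ to achieve this.

Operators that act by scalars on the Hermite levels are the standard source of hardness for the cut-norm; see [15], [18]. Imaginary parameters appear in the study of Grothendieck's constant as well; see [9]. To turn such an operator into a hard instance of our problem we start from the theorem of Harrow and Montanaro [12] on optimization over product states. That theorem was used in [5] to prove hardness of the $2\to4$ norm; see also [7] for a related problem on subspaces.

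The paper proceeds as follows. Section 2 contains the hardness result. Section 3 describes the algorithm and proves (2), and Section 4 shows that (2) is tight. Section 5 contains the application to regularity and some open problems.

## 2 Hardness of approximation

In this section an algorithm has *ratio* $c$ if it outputs a number between $c\|A\|_{\alpha,\beta}$ and $\|A\|_{\alpha,\beta}$; it need not find the sets. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas with $\nu$ clauses cannot be decided in deterministic time $2^{o(\nu)}$ [13]. Its randomized version implies the same for algorithms with bounded error. Real numbers in the reduction are computed to polynomially many bits, which does not affect the estimates.

### 2.1 Hermite expansions

We recall some standard facts; see [14]. Let $G$ be a standard Gaussian vector in a Euclidean space $V$. Let $\mathrm{Sym}^k(V)\subset V^{\otimes k}$ be the space of symmetric tensors, and let $H_k$ be the orthonormal Hermite polynomials. There is a linear isometry $Q$ from $\bigoplus_{k\ge0}\mathrm{Sym}^k(V)$ onto the Gaussian $L_2$ space, with $Q(\psi^{\otimes k})=H_k(\psi\cdot G)$ for unit vectors $\psi$. The image of $\mathrm{Sym}^k(V)$ is the $k$-th *level*. For $h\in \mathrm{Sym}^k(V)$, the function $Qh$ is a polynomial whose $k$-th derivative is $\sqrt{k!}\,h$.

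For $h_j\in\mathrm{Sym}^{k_j}(V)$, the *diagram formula* expresses $E\prod_j\sqrt{k_j!}\,Qh_j$ as a sum over all perfect matchings of the indices of the tensors $h_j$ in which no two indices of the same tensor are matched. Each matching contributes the corresponding contraction of the tensors.

For a complex $z$ with $|z|\le1$, the operator $T_z$ multiplies level $k$ by $z^k$. For real $z$ it is a contraction on $L_\infty$. Beckner's inequality [6] states that for $0<\lambda\le1$ and $p=1+\lambda^2$, the operators $T_{\pm\mathrm i\lambda}$ are contractions from $L_p$ to $L_{p/(p-1)}$, in every dimension.

On any probability space, let $\mathcal K_\alpha$ be the set of real functions $f$ with $|f|\le1$ and $E|f|\le\alpha$. Such a function satisfies $\|f\|_p\le\alpha^{1/p}\le\alpha^{1-\lambda^2}$. Hence, for $f\in\mathcal K_\alpha$ and $g\in\mathcal K_\beta$ on Gaussian space,
$$|E[f\,T_{\pm\mathrm i\lambda}g]|\le(\alpha\beta)^{1-\lambda^2},\qquad|E[f\,T_{\pm\lambda}g]|\le\alpha.\tag{3}$$

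### 2.2 Hiding a small set

Our starting point is the following result of Harrow and Montanaro, which builds on [1]. See [12, Sections 3 and 4] and [5, Section 9.2].

**Theorem 2.1 ([12])** *Fix $\eta>0$. Given a 3SAT formula with $\nu$ clauses, one can construct, in deterministic time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$, a Hermitian matrix $0\preceq P\preceq\mathrm{Id}$ on $\mathbb C^d\otimes\mathbb C^d$ with the following property. The maximum of $\langle P(a\otimes b),a\otimes b\rangle$ over unit vectors $a,b$ is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

We need a real and symmetric form of it.

**Lemma 2.2** *In the same time one can construct a real Euclidean space $V$ and a symmetric operator $0\preceq R\preceq\mathrm{Id}$ on $V\otimes V$ as follows. If the formula is satisfiable, then $\langle R(\psi\otimes\psi),\psi\otimes\psi\rangle\ge1-2\eta$ for some unit vector $\psi$. Otherwise,*
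$$\langle R(a\otimes b),a\otimes b\rangle\le\eta\|a\|^2\|b\|^2\quad\text{for all }a,b.\tag{4}$$

**Proof:** Note first that (4) persists when extra tensor factors, on which the operator acts trivially, are attached to the spaces of $a$ and $b$. To see this, expand $a=\sum_s a_s\otimes e_s$ and $b=\sum_t b_t\otimes e'_t$ in orthonormal bases of the new factors, and sum (4) over all pairs $a_s,b_t$.

Let $\mathcal E$ be the real space of Hermitian $d$ by $d$ matrices, with the trace inner product. Then $\mathcal E\otimes\mathcal E$ is the space of Hermitian matrices on $\mathbb C^d\otimes\mathbb C^d$. The symmetric operator $R'(Y)=PYP$ on this space satisfies
$$0\le\langle R'Y,Y\rangle=\mathrm{Tr}(PYPY)\le\mathrm{Tr}(PY^2)\le\|Y\|^2.$$
In the satisfiable case, a tensor product $Y=a_0\otimes b_0$ of rank one projections gives $\langle R'Y,Y\rangle\ge(1-\eta)^2$. In the other case $\mathrm{Tr}(P(a^2\otimes b^2))\le\eta\|a\|^2\|b\|^2$ for $a,b\in\mathcal E$, by diagonalizing $a$ and $b$. Thus $R'$ satisfies (4).

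Now take $V=\mathcal E\otimes\mathcal E$ and $\psi=a_0\otimes b_0$, and let $R$ act as $R'$ on the first and fourth factors of $V\otimes V=\mathcal E^{\otimes4}$. $\Box$

From now on, finite sets carry the uniform probability measure. The second half of the next proof uses the principle, familiar from the work of Nualart and Peccati [17], that tensors with small contractions give polynomials with a nearly Gaussian fourth moment.

**Proposition 2.3** *Fix $0<\delta\le1/10$. Given a formula with $\nu$ clauses, one can construct in time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$ a finite set $\Omega$ and a map $\xi:\Omega\to\mathbb R^r$, with $E\xi=0$ and $E\xi\xi^T=\mathrm{Id}$, such that the following hold.*

*(i) If the formula is satisfiable, then some $X\subset\Omega$ of measure at most $2\delta$ satisfies $\|E[1_X\xi]\|\ge\sqrt\delta/2$.*

*(ii) Otherwise, $E(w\cdot\xi)^4\le4\|w\|^4$ for all $w\in\mathbb R^r$.*

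**Proof:** Put $\epsilon=\delta/10$, and take a symmetric subset of $\mathbb R$ of Gaussian measure $\delta$. Polynomials are dense in the Gaussian $L_4$ space. Approximating the indicator of this set, we obtain an even polynomial
$$p=\delta+\sum_{k=2}^Dc_kH_k\quad\text{with}\quad\|p^2-p\|_2\le\epsilon/4.$$
It depends only on $\delta$. Apply Lemma 2.2 with $\eta$ sufficiently small in terms of $\delta$ and $p$.

Let $\Omega$ be a multiset in $V$ on which every polynomial of degree at most $4D$ has its Gaussian average. In dimension one such sets exist in all sufficiently large sizes, by [21]; fix one whose size is a power of $2$. In $V$, take the coordinates to be $4D$-wise independent and uniform on this fixed set. The usual construction over a finite field (see [2]) makes $|\Omega|$ polynomial in $\dim V$.

Let $R_{ij}$ denote $R$ acting on factors $i,j$ of $V^{\otimes k}$. On $\mathrm{Sym}^k(V)$, the quadratic form $q(h)=\langle(\mathrm{Id}-R_{ij})h,h\rangle$ does not depend on the pair $i\ne j$. Let $S_k$ be the span of its eigenvectors with eigenvalue at most $\sqrt\eta$. (Any threshold in $[\sqrt\eta/2,\sqrt\eta]$ would do, so for the purpose of computation it can be placed in a gap of the spectrum.) Identify $\bigoplus_{k=2}^DS_k$ isometrically with $\mathbb R^r$, and define $\xi$ by
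$$w\cdot\xi(\omega)=(Qw)(\omega).$$
The moments of $\xi$ up to order four can be computed in Gaussian space. In particular, $E\xi=0$ and $E\xi\xi^T=\mathrm{Id}$.

Suppose that the formula is satisfiable. Then $q(\psi^{\otimes k})\le2\eta$, so the squared distance of $\psi^{\otimes k}$ from $S_k$ is at most $2\sqrt\eta$. For small $\eta$ there is therefore a vector $w$ with $\|p(\psi\cdot\omega)-\delta-w\cdot\xi\|_2\le\epsilon/2$. Let $X=\{\omega:p(\psi\cdot\omega)>1/2\}$, and let $\mu$ be its measure. Since $|t-1_{t>1/2}|\le2|t^2-t|$ for all real $t$,
$$\|1_X-\delta-w\cdot\xi\|_2\le\epsilon.$$
Thus $|\mu-\delta|\le\epsilon$, and $1_X$ is within distance $\epsilon$ of the span of the orthonormal functions $1,\xi_1,\dots,\xi_r$. It follows that $\|E[1_X\xi]\|^2\ge\mu-\mu^2-\epsilon^2\ge\delta/4$, proving (i).

Suppose now that the formula is not satisfiable. Let $h\in S_k$ be a unit vector, and view it as a matrix by splitting its indices into two nonempty groups. Choose an index $i$ in the first group and an index $j$ in the second. For unit tensors $a,b$ on the two groups,
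$$|\langle h,a\otimes b\rangle|\le\|(\mathrm{Id}-R_{ij})h\|+\|R_{ij}(a\otimes b)\|\le\eta^{1/4}+\eta^{1/2}.$$
Here we used $0\preceq R\preceq\mathrm{Id}$, the bound $q(h)\le\sqrt\eta$, and (4) with extra factors. Hence every such matrix has operator norm at most $\theta=2\eta^{1/4}$.

Expand $E(Qw)^4$ by the diagram formula. Each matching defines a multigraph on four vertices, with no loops and no isolated vertices. The disconnected multigraphs consist of two pairs, and together they contribute exactly $3\|w\|^4$.

A connected multigraph has a vertex with two distinct neighbors. Order the vertices so that this vertex lies between these two neighbors, and contract the tensors one at a time. Each step applies the next tensor as a matrix, from its indices matched backwards to its indices matched forwards. This multiplies the Euclidean norm by at most $\|w\|$, and at the chosen vertex by at most $\theta\|w\|$. The number of matchings is bounded in terms of $D$, so $E(Qw)^4\le(3+C_D\theta)\|w\|^4$. For small $\eta$ this proves (ii). $\Box$

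### 2.3 An invariance lemma

Fix an integer $K\ge1$ and let $\mathcal F=\bigoplus_{k=1}^K\mathrm{Sym}^k(\mathbb R^r)$. For $N\ge K$, $h=(h_k)\in\mathcal F$ and $z_1,\dots,z_N\in\mathbb R^r$, put
$$U_h(z_1,\dots,z_N)=\sum_{k=1}^K\binom Nk^{-1/2}\sum_{t_1<\dots<t_k}\langle h_k,z_{t_1}\otimes\dots\otimes z_{t_k}\rangle.$$
Define $W_N:\mathcal F\to L_2(\Omega^N)$ by $W_Nh=U_h(\xi(\omega_1),\dots,\xi(\omega_N))$. Terms with different index sets are orthogonal, so $W_N$ is an isometry.

The convergence of such symmetric sums to Hermite polynomials is classical. We need a bound that does not depend on $r$, and obtain it by the replacement method of Mossel, O'Donnell and Oleszkiewicz [16].

**Lemma 2.4** *If $\xi$ satisfies (ii), then for every $h\in\mathcal F$ with $\|h\|\le1$ and every $1$-Lipschitz $\varphi:\mathbb R\to\mathbb R$,*
$$|E\varphi(W_Nh)-E\varphi(Qh)|\le C_KN^{-1/6},$$
*where $C_K$ depends only on $K$.*

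**Proof:** Let $z_1,\dots,z_N$ be independent, each either standard Gaussian or distributed as $\xi$. We claim that every polynomial $F$ of degree at most $K$ which is affine in each $z_t$ satisfies
$$\|F\|_4^2\le8^K\|F\|_2^2.\tag{5}$$
We use induction on $N$, for all $K$ at once. Write $F=a+b$ with $b=\sum_jF_jz_{N,j}$, where $a$ and the $F_j$ do not involve $z_N$. Since $Ea^3b=0$ and $4ab^3\le2a^2b^2+2b^4$, we have $EF^4\le E(a^4+8a^2b^2+3b^4)$. Hence $\|F\|_4^2\le\|a\|_4^2+4\|b\|_4^2$. By (ii), which Gaussian vectors also satisfy, and by induction,
$$\|b\|_4^2\le2\Big\|\sum_jF_j^2\Big\|_2\le2\sum_j\|F_j\|_4^2\le2\cdot8^{K-1}\|b\|_2^2.$$
Together with the induction hypothesis for $a$, this gives (5).

Convolving $\varphi$ with a Gaussian of standard deviation $\tau=N^{-1/6}$ changes it by at most $\tau$, and makes its third derivative $O(\tau^{-2})$. Replace the copies of $\xi$ by Gaussian vectors, one at a time. At step $t$ write $U_h=a+b$, where $b$ is linear in $z_t$ and $a$ does not involve $z_t$. Then $\|b\|_2^2=\sum_k(k/N)\|h_k\|^2\le K/N$. Given the other vectors, the replacement does not change the first two moments of $b$. By Taylor's formula and (5), each step changes the expectation of the smoothed function by $O(\tau^{-2}(8^KK/N)^{3/2})$. The total error is $O_K(N^{-1/6})$.

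Finally, let all the $z_t$ be Gaussian, and evaluate $Qh$ at $G=N^{-1/2}\sum_tz_t$. The functions $U_{h_k}$ and $Qh_k$ both lie in level $k$ with respect to $(z_1,\dots,z_N)$, and both have norm $\|h_k\|$. By Gaussian integration by parts, their inner product is
$$\binom Nk^{1/2}N^{-k/2}\sqrt{k!}\,\|h_k\|^2\ge(1-k^2/N)\|h_k\|^2.$$
Therefore $\|U_h-Qh\|_2^2\le2K^2/N$, which completes the proof. $\Box$

For an integrable function $F$ on any probability space,
$$\max_{f\in\mathcal K_\alpha}E[fF]=\min_{s\ge0}\big(\alpha s+E(|F|-s)_+\big).$$
Indeed, $fF\le s|f|+(|F|-s)_+$, and equality is attained when $s$ is an upper $\alpha$-quantile of $|F|$. The function $t\mapsto(|t|-s)_+$ is $1$-Lipschitz. So under the assumptions of Lemma 2.4,
$$\max_{f\in\mathcal K_\alpha}E[f\,W_Nh]\le\max_{f'\in\mathcal K_\alpha}E[f'\,Qh]+C_KN^{-1/6},\tag{6}$$
where $f$ is defined on $\Omega^N$ and $f'$ on Gaussian space.

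### 2.4 The matrix

**Theorem 2.5** *There is an absolute constant $C$ with the following property. Fix $0<\alpha,\beta\le1$ with $C\rho(\alpha,\beta)<1$. Assuming ETH, no deterministic polynomial time algorithm approximates $\|A\|_{\alpha,\beta}$ with ratio $C\rho(\alpha,\beta)$. Assuming randomized ETH, the same holds for randomized algorithms.*

**Proof:** Let $0<\lambda\le1/32$ and $z\in\{\lambda,\mathrm i\lambda\}$. Choose $K\ge1$ so that $\lambda^K\le\alpha\beta/2$. Then choose $\delta\le1/10$ so small that the integers
$$N_1=\lfloor\alpha/(2\delta)\rfloor,\qquad N_2=\lfloor\beta/(2\delta)\rfloor$$
are at least $K$ and satisfy $C_K(N_1^{-1/6}+N_2^{-1/6})\le\alpha\beta/2$. Apply Proposition 2.3 with this $\delta$.

Let $\Lambda$ be the operator on $\mathcal F$ that multiplies the $k$-th component by the real number $\lambda z^{k-1}$ for odd $k$, and by $0$ for even $k$. Let $A$ be the matrix, with rows indexed by $\Omega^{N_1}$ and columns by $\Omega^{N_2}$, defined by
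$$f^TAg=\langle\Lambda W_{N_1}^*f,\,W_{N_2}^*g\rangle.$$
All the parameters are constants, so $A$ is constructed in time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$.

Suppose that the formula is satisfiable. Let $X$ be as in (i), and let $\mu\le 2\delta$ be its measure. As in [19], consider the tuples that meet the small set: let $I\subset\Omega^{N_1}$ and $J\subset\Omega^{N_2}$ consist of all tuples with at least one coordinate in $X$. Their measures are at most $\alpha$ and $\beta$. Since $1_I=1-\prod_t(1-1_X(\omega_t))$, the first component of $W_{N_1}^*1_I$ is
$$\sqrt{N_1}\,(1-\mu)^{N_1-1}E[1_X\xi].$$
We have $N_1\ge\alpha/(4\delta)$, and $(1-\mu)^{N_1}\ge1/4$ because $N_1\mu\le1$ and $\mu\le1/2$. So this vector has norm at least $\sqrt\alpha/16$. The first component of $W_{N_2}^*1_J$ points in the same direction, and has norm at least $\sqrt\beta/16$. The remaining components contribute at most $\lambda^3\|1_I\|_2\|1_J\|_2$ in absolute value. Therefore
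$$\|A\|_{\alpha,\beta}\ge\Big(\frac\lambda{256}-\lambda^3\Big)\sqrt{\alpha\beta}\ge\frac{\lambda\sqrt{\alpha\beta}}{512}.\tag{7}$$

Suppose that the formula is not satisfiable, and let $f\in\mathcal K_\alpha$, $g\in\mathcal K_\beta$. Write $Q^*$ for the adjoint of the restriction of $Q$ to $\mathcal F$. Apply (6) with $h=\Lambda W_{N_2}^*g$ to replace $f$ by a function $f'\in\mathcal K_\alpha$ on Gaussian space. Apply it again, with $h=\Lambda Q^*f'$, to replace $g$ by $g'\in\mathcal K_\beta$. Both vectors $h$ have norm at most $1$, and we get
$$f^TAg\le\langle\Lambda Q^*f',Q^*g'\rangle+\alpha\beta/2.$$
The operator $Q\Lambda Q^*$ agrees with $\frac{\lambda}{2z}(T_z-T_{-z})$ up to level $K$, so their difference has norm at most $\lambda^K$ on $L_2$. Hence
$$f^TAg\le\max_\pm|E[f'\,T_{\pm z}g']|+\alpha\beta.\tag{8}$$

First take $z=\mathrm i\lambda$, with $\lambda=1/(32\sqrt{\ln(e/\alpha\beta)})$. By (3) and (8), in the unsatisfiable case
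$$|f^TAg|\le3\alpha\beta\quad\text{for all }f\in\mathcal K_\alpha,\ g\in\mathcal K_\beta.\tag{9}$$
In view of (7), an algorithm with ratio $50000\sqrt{\alpha\beta\ln(e/\alpha\beta)}$ distinguishes between the two cases.

Next, carry out the construction for the pair $(\alpha,1)$, with $z=\lambda=1/32$. In the unsatisfiable case, (3) and (8) give $\|A\|_{\alpha,1}\le2\alpha$, so ratio $50000\sqrt\alpha$ suffices to distinguish between the cases. Append zero columns until the original ones form at most a $\beta$ fraction of all columns. The resulting matrix $A'$ satisfies $\|A'\|_{\alpha,\beta}=\|A\|_{\alpha,1}$, so the same conclusion holds for $(\alpha,\beta)$. By transposition it also holds with $\sqrt\beta$ in place of $\sqrt\alpha$.

Thus a polynomial time algorithm with ratio $50000\,\rho(\alpha,\beta)$ decides 3SAT in time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$. $\Box$

## 3 Approximating the restricted cut-norm

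In this section we round the program (1). Two ingredients come from [4]: Gaussian averaging, which goes back to Rietz [20], and the device of bounding a truncation error by the value of the program itself.

We may assume that $\alpha n$ and $\beta m$ are integers. Indeed, rounding them down does not change the restricted cut-norm. It decreases $\rho$ by a factor of at most $2$, and $B$ by a factor of at most $4$, as one sees by halving all the vectors. We may also assume that $A\neq0$ and, by transposition, that $\alpha\le\beta$. Put
$$L=\ln(e/\alpha),\qquad s=\sqrt{2\alpha L/\pi},\qquad M=\max\{\beta^{-1/2},\,4\sqrt L\}.$$
The function $t\ln(e/t)$ increases on $(0,1]$, so $\alpha L\le1$.

Compute feasible vectors $u_i,v_j$ of value at least $0.9B$, and let $G$ be a standard Gaussian vector. If $u_i=0$, put $x_i=0$. Otherwise let $g_i=G\cdot u_i/\|u_i\|$, define $t_i\ge0$ by
$$e^{-t_i^2/2}=\|u_i\|\sqrt{\alpha L},$$
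and put $x_i=\mathrm{sign}(g_i)$ if $|g_i|>t_i$, and $x_i=0$ if not. Let $y_j$ be the point of $[-M,M]$ closest to $G\cdot v_j$.

The thresholds are chosen so that $E[x_ig_i]=E|x_ig_i|=\sqrt{2/\pi}\,e^{-t_i^2/2}=s\|u_i\|$. The variable $G\cdot v_j$ is the sum of $(u_i\cdot v_j/\|u_i\|)g_i$ and a centered Gaussian of variance at most $\|v_j\|^2$ which is independent of $g_i$. Therefore
$$E[x_i\,(G\cdot v_j)]=s\,u_i\cdot v_j,\qquad E|x_i\,(G\cdot v_j)|\le s|u_i\cdot v_j|+\|v_j\|\,E|x_i|.\tag{10}$$

**Lemma 3.1** $E\sum_i|x_i|\le3\alpha n$.

**Proof:** The usual tail bounds for a standard Gaussian $g$ give
$$\mathrm{Prob}[|g|>t]\le\min\{1,1/t\}\,e^{-t^2/2}\le\sqrt{2/(1+t^2)}\;e^{-t^2/2}.$$
Let $\sigma=\max\{\|u_i\|^2,\alpha\}$. Then $e^{-t_i^2}=\|u_i\|^2\alpha L\le\sigma^2\ln(e/\sigma)\le\sigma$. In particular $1+t_i^2\ge\ln(e/\sigma)$, and hence $E|x_i|\le\sqrt2\,\sigma\le\sqrt2(\|u_i\|^2+\alpha)$. Now sum over $i$. $\Box$

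**Lemma 3.2** $E[x^TAy]\ge sB/2$.

**Proof:** Let $r_j=G\cdot v_j-y_j$. As $\|v_j\|\le1$,
$$Er_j^2\le\sqrt{2/\pi}\int_0^\infty t^2e^{-(t+M)^2/2}\,dt\le e^{-M^2/2}.$$
Any row vectors of norm at most $\alpha$ and column vectors of norm at most $\beta$ are feasible for (1). This applies to the random variables $\alpha x_i$ and $\beta e^{M^2/4}r_j$, regarded as vectors in $L_2$. Thus
$$\sum_{ij}a_{ij}E[x_ir_j]\le\frac{e^{-M^2/4}}{\alpha\beta}B\le e^{-4}\alpha^2B\le0.1\,sB.$$
By (10), $E[x^TAy]\ge0.9\,sB-0.1\,sB$. $\Box$

The vectors $x,y$ need not satisfy the size constraints, and their sizes need not be concentrated. We shall rescale them, which divides $x^TAy$ by $Z=Z_1Z_2$, where
$$Z_1=1+\frac1{\alpha n}\sum_i|x_i|,\qquad Z_2=M+\frac1{\beta m}\sum_j|y_j|.$$
The last constraint in (1) controls the correlation between these two factors.

**Lemma 3.3** $EZ\le9M$.

**Proof:** By Cauchy–Schwarz, $\sum_jE|y_j|\le\sum_j\|v_j\|\le\sqrt\beta\,m\le M\beta m$. By (10), Lemma 3.1 and the last constraint in (1),
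$$\sum_{ij}E|x_iy_j|\le s\,\alpha\beta nm+3\alpha n\cdot M\beta m\le4M\alpha\beta nm.$$
Expanding the product gives $EZ\le M+3M+M+4M$. $\Box$

Let $\theta=sB/(36M)$ and $Y=x^TAy-\theta Z$. The last two lemmas give $EY\ge sB/4$. On the other hand $Y\le MB/(\alpha\beta)$ always, since the scalars $\alpha x_i$ and $\beta y_j/M$ are feasible for (1). Hence $Y>0$ with probability at least $s\alpha\beta/(4M)$. This is at least an inverse polynomial in $nm$, because $\alpha\ge1/n$ and $\beta\ge1/m$.

Suppose that $Y>0$, and let $x'=x/Z_1$, $y'=y/Z_2$. Their entries lie in $[-1,1]$, and
$$\sum_i|x_i'|\le\alpha n,\qquad\sum_j|y'_j|\le\beta m,\qquad x'^TAy'>\theta.$$
Split each of the two vectors into its positive and negative parts. On one of the four resulting pairs, the bilinear form has absolute value at least $\theta/4$. The first vector of this pair lies in the polytope $\{t\in[0,1]^n:\sum_it_i\le\alpha n\}$, whose vertices are the indicators of the sets of size at most $\alpha n$. Keeping the second vector fixed, move the first to a vertex without decreasing the absolute value, and then do the same for the second. This gives admissible sets $I,J$ with
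$$|A(I,J)|\ge\frac{sB}{144M}=\frac{\sqrt{2/\pi}}{144}\min\Big\{\sqrt{\alpha\beta L},\frac{\sqrt\alpha}4\Big\}B\ge\frac{\rho(\alpha,\beta)}{750}B,$$
where we used $\ln(e/\alpha\beta)\le2L$.

The algorithm computes a number $\bar B\in[B,1.2B]$. It then repeats the rounding with fresh vectors $G$ until the sets obtained satisfy $|A(I,J)|\ge\rho\bar B/1000$. Taking into account the factor of $8$ lost at the beginning, we arrive at the following result, which includes (2).

**Theorem 3.4** *There is a randomized algorithm that, given a real $n$ by $m$ matrix $A$ and $\alpha\in[1/n,1]$, $\beta\in[1/m,1]$, runs in expected polynomial time and always returns sets $I,J$ with $|I|\le\alpha n$, $|J|\le\beta m$ and*
$$|A(I,J)|\ge10^{-4}\rho(\alpha,\beta)\,B\ge10^{-4}\rho(\alpha,\beta)\,\|A\|_{\alpha,\beta},$$
*where $B$ is the value of (1).* $\Box$

If only the value of $\|A\|_{\alpha,\beta}$ is required, then solving (1) gives ratio $\Omega(\rho)$ deterministically.

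## 4 The integrality gap

The tightness of (2) does not depend on any complexity assumption.

**Proposition 4.1** *For all $0<\alpha,\beta\le1$ there are arbitrarily large nonzero matrices $A$ with $\|A\|_{\alpha,\beta}\le e\,\rho(\alpha,\beta)\,B$.*

**Proof:** Let $r\ge1/(\alpha\beta)$ and $\lambda=1/\sqrt{\ln(e/\alpha\beta)}$. Index the rows and the columns by $\{-1,1\}^r$, and define
$$a_{xy}=4^{-r}\,\mathrm{Im}\prod_{t=1}^r(1+\mathrm i\lambda x_ty_t).$$
The product is the kernel of the operator that multiplies the Walsh characters of degree $k$ by $(\mathrm i\lambda)^k$. Beckner's inequality, as stated in Subsection 2.1, holds for this operator too, by the two-point inequality and the product lemma of [6]. Hence, as in (3),
$$\|A\|_{\alpha,\beta}\le(\alpha\beta)^{1-\lambda^2}\le e\,\alpha\beta.$$
Take $u_x=\sqrt{\alpha/r}\,x$ and $v_y=\sqrt{\beta/r}\,y$. The average of $|u_x\cdot v_y|$ is at most $\sqrt{\alpha\beta/r}\le\alpha\beta$, so these vectors are feasible. Since $\sum_{xy}a_{xy}x_ty_t=\lambda$ for each $t$, their value is $\lambda\sqrt{\alpha\beta}$. Thus $\|A\|_{\alpha,\beta}\le e\sqrt{\alpha\beta\ln(e/\alpha\beta)}\,B$.

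For the term $\sqrt\alpha$, let $n\ge1/\alpha$, and append zero columns to the $n$ by $n$ identity matrix until there are $m\ge n/\beta$ columns. The restricted cut-norm is at most $\alpha n$. Take $u_i=\sqrt\alpha\,e_i$, with $v_j=e_j$ for $j\le n$ and $v_j=0$ otherwise. These vectors are feasible, since $\sqrt\alpha\,n\le\alpha n^2\le\alpha\beta nm$, and their value is $\sqrt\alpha\,n$. The term $\sqrt\beta$ is symmetric. $\Box$

## 5 Concluding remarks

- Consider a bipartite graph with two classes of size $n\ge2$ and density $d$. For subsets $X,Y$ of the two classes let $d(X,Y)$ be the density between them, and put
$$\Delta_\gamma=\max\{|d(X,Y)-d|:\ |X|,|Y|\ge\gamma n\}.$$
The pair of classes is $\epsilon$-regular when $\Delta_\epsilon<\epsilon$. For an irregular pair, the algorithm of [3] finds sets whose relative sizes and deviation are of order at least $\epsilon^4$, and [4] improves this to $\epsilon^3$. For fixed $\epsilon$ almost nothing need be lost [10], but the running time there is not polynomial in $1/\epsilon$. Theorem 3.4 gives the following.

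  **Corollary 5.1** *There are an absolute constant $c>0$ and a randomized algorithm that, given such a graph and $0<\gamma\le1/4$, finds in expected polynomial time sets $X,Y$ of size $\lceil\gamma n\rceil$ with*
$$|d(X,Y)-d|\ge c\,\gamma\sqrt{\ln(e/\gamma)}\;\Delta_\gamma.$$
*In particular, given $0<\epsilon\le1/4$, it either reports correctly that the pair is $\epsilon$-regular, or finds sets of size at least $\epsilon n$ with deviation at least $c\,\epsilon^2\sqrt{\ln(e/\epsilon)}$.*

  **Proof:** Let $F$ be the bipartite adjacency matrix with $d$ subtracted from every entry, and let $k=\lceil\gamma n\rceil\le n/2$. We claim that
$$k^2\Delta_\gamma\le\|F\|_{k/n,k/n}\le4k^2\Delta_\gamma.\tag{11}$$
By averaging, $\Delta_\gamma$ is attained on sets of size exactly $k$, which gives the first inequality.

  For the second, let $|I|\le k$. Put $b=\frac{k}{n-|I|}1_{I^c}$, $\tau=1-|I|/k$ and $a=1_I+\tau b$. Then $1_I=a-\tau b$, and both $a$ and $b$ lie in $\{t\in[0,1]^n:\sum_it_i=k\}$. The vertices of this polytope are the indicators of the sets of size $k$. Decompose $1_J$ in the same way, choose the best of the four pairs, and move to vertices as in Section 3. This yields, efficiently, sets of size $k$ with $|F(X,Y)|\ge|F(I,J)|/4$.

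  Apply this procedure to the output of Theorem 3.4, noting that $\rho(k/n,k/n)\ge\gamma\sqrt{\ln(e/\gamma)}$. $\Box$

- For fixed $\gamma$, and under the hypotheses of Theorem 2.5, the ratio for $\Delta_\gamma$ in Corollary 5.1 is optimal up to an absolute constant. To see this, take the $n$ by $n$ matrix $A$ that satisfies (7) or (9), with $\alpha=\beta=\gamma$. Its entries sum to zero and have absolute value at most $\lambda/n$. Let $q$ be a prime of order $n^5$. Replace $a_{ij}$ by the $q$ by $q$ block of zeros and ones whose $(x,y)$ entry is $1$ when $(xy\bmod q)<(\frac12+a_{ij})q$.

  The Fourier coefficients of an interval in $\mathbb Z_q$ have absolute sum $O(\log q)$, and the matrix $(e^{2\pi\mathrm i txy/q})_{x,y}$ has operator norm $\sqrt q$ for $t\ne0$. So each block differs from the constant $\frac12+a_{ij}$ by $O(q^{3/2}\log q)$ in cut-norm. The resulting graph therefore satisfies $F(X,Y)=q^2(f^TAg+o(1))$, where $f,g$ record the densities of $X,Y$ in the blocks. If $|X|,|Y|\le\lceil\gamma nq\rceil$, then $f/2,g/2\in\mathcal K_\gamma$. The assertion now follows from (7), (9) and (11).

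- In the graphs just constructed, $\Delta_\gamma$ tends to zero as $n$ grows. They do not show that the exponent $2$ is optimal in the second part of Corollary 5.1, where a single parameter $\epsilon$, given in the input, controls both the size and the deviation. We leave this question open.

- ETH enters only through the running time in Proposition 2.3. A polynomial time reduction with the same two properties would give Theorem 2.5, for deterministic algorithms, under $P\ne NP$.

- Is the integrality gap of (1) for $\alpha=\beta=\gamma$ asymptotic to a constant multiple of $1/(\gamma\sqrt{\ln(1/\gamma)})$ as $\gamma\to0$? If so, this constant may be easier to determine than Grothendieck's.
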